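# Optimal Memory–Regret Trade-offs in Online Kernel Selection via a Small-Loss Analysis of the Hinge Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online kernel selection with a memory constraint, a learner storing at most $B$ examples competes with all hypotheses of norm at most $U$ in $K$ reproducing kernel Hilbert spaces. For the hinge loss, Li and Liao (2024) proved an expected regret bound with leading term $U\sqrt{K/B}\,\mathcal A_T\ln T$, where $\mathcal A_T$ is the kernel alignment. They asked whether the factor $\sqrt K$ can be removed. We give a deterministic algorithm with leading term $U\min\{L^*,\mathcal A_T\}/\sqrt B$, where $L^*$ is the cumulative hinge loss of the best hypothesis. Both $\sqrt K$ and $\ln T$ disappear, and the regret stays bounded on data separable with margin $1/U$, where the alignment can be linear in $T$. We also prove lower bounds for all algorithms with a given number of bits of memory, whatever they store and however they predict. These show that our small-loss bound is optimal up to a constant factor. The leading term of our alignment bound is optimal up to a constant factor among deterministic algorithms, and up to a logarithmic factor among randomized ones. The same framework improves the known bound for smooth losses.

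## 1 Introduction

Online kernel selection is sequential prediction with $K$ candidate kernels $\kappa_1,\dots,\kappa_K$, the best of which is unknown. In round $t$ the learner sees an instance $x_t$, predicts $u_t\in\mathbb R$, sees the label $y_t$, and pays $\ell(u_t,y_t)$. Let $\mathbb H_i$ be the ball of radius $U$ in the reproducing kernel Hilbert space (RKHS) of $\kappa_i$. The regret against $f\in\mathbb H_i$ is
$$\mathrm{Reg}(f)=\hat L_T-L_T(f),\qquad \hat L_T=\sum_{t=1}^T\ell(u_t,y_t),\qquad L_T(f)=\sum_{t=1}^T\ell(f(x_t),y_t).$$

With room for only $B$ examples, the known worst-case bounds contain a term $T/\sqrt B$ [2]. Li and Liao [1] replaced $T$ by data-dependent quantities. For the hinge loss and kernels with $\kappa_i(x,x)\in[k_1,1]$, their main theorem gives
$$\mathbb E[\mathrm{Reg}(f)]=O\left(\sqrt{UL_T(f)\ln K}+\frac{U\sqrt B}{\sqrt K}+\frac{\sqrt K\,U\mathcal A_{T,\kappa_i}\ln T}{k_1\sqrt B}\right),\tag{1}$$
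provided that $B>K$ and $B=\Omega(\ln T)$. Here $\mathcal A_{T,\kappa_i}$ is the kernel alignment. The factor $\sqrt K$ comes from dividing the memory among the kernels, and its removal is left open in [1]. We study two questions.

- **Q1.** Can $\sqrt K$ be removed from (1), and can the alignment be replaced by $L_T(f)$, although the hinge loss is not smooth?
- **Q2.** Is the resulting trade-off optimal among all algorithms with the same memory, including those that store sketches or random features instead of examples?

Our results are as follows.

1. For the hinge loss, a deterministic algorithm storing $B\ge 36U^2$ examples and $O(K)$ numbers satisfies (Theorem 1)
$$\mathrm{Reg}(f)=O\left(\frac{UL_T(f)}{\sqrt B}+\sqrt{(U^2+\ln K)L_T(f)}+U^2+\ln K\right).\tag{2}$$
With $\mathcal A_T=\min_i\mathcal A_{T,\kappa_i}$, it also satisfies (Theorem 2)
$$\mathrm{Reg}(f)=O\left(\frac{U\mathcal A_T}{k_1\sqrt B}+\sqrt{(U^2+\ln K)\frac{\mathcal A_T}{k_1}}+\ln(2K)\right).\tag{3}$$
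A variant has memory independent of $K$.
2. Every algorithm whose memory has as many bits as $B$ examples can be forced to have expected regret $\Omega(UL/\sqrt B)$ on a sequence with $L_T(f)\le L$ (Theorem 3). All terms of (2) are optimal (Corollary 1). Theorem 4 gives the corresponding lower bounds for the alignment.
3. For smooth losses, we obtain the high-probability bound of [1] without its additive term $U\sqrt B$. The memory is $O(dB+K)$ instead of $O(dB+KB)$ for instances in $\mathbb R^d$ (Theorem 5).

The passage from alignment to cumulative loss matters for standard kernels. Let $\kappa$ be nonnegative with $\kappa(x,x)=1$, as the Gaussian kernel is, and let the two classes have sizes $T_+$ and $T_-$. Then
$$\mathcal A_{T,\kappa}\ge T-\frac{T_+^2+T_-^2}{T}=\frac{2T_+T_-}{T}.$$
On balanced data, (1) is therefore at least of order $UT\sqrt{K/B}\ln T$, even if $L_T(f)=0$. In that case (2) is $O(U^2+\ln K)$.

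## 2 Related Work

The worst-case trade-off in online kernel selection was studied in [2], and (1) is the best data-dependent bound for the hinge loss that we know of. For one kernel, POMDR [3] has regret $O(U\sqrt{\mathcal A_T}+U\sqrt{\mathcal A_TT/B})$. It does better under exponential eigenvalue decay, which we do not assume. Small-loss regret bounds with few stored examples were obtained for smooth losses in [1, 5].

Another line of work bounds the number of mistakes of a budgeted single-kernel learner [4, 6, 7]. The closest result to our upper bound is Ahpatron [4], which makes at most $L_T(f)+O(UL_T(f)/\sqrt B+U\sqrt B)$ mistakes. We take two ideas from that paper. The first is to update when the margin is below $1-\varepsilon$ and to pay for the update with the slack $\varepsilon$. The second is the inequality $\min_f L_T(f)\le\mathcal A_T$ for normalized kernels. A mistake bound does not control the learner's hinge loss, whereas (2) implies a mistake bound. We obtain this control by rescaling the prediction, and we do so for a mixture of kernels with one buffer.

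The lower bound in [1] concerns the logistic loss. Its proof treats learners whose hypothesis is spanned by the stored examples and has norm at most $U$. Lower bounds in bits are known for other streaming problems, such as linear separation [8], natural classification tasks [9], and expert advice [10]. The kink of the hinge loss was used in [11] to bound the number of kernel evaluations from below. Our proof of Theorem 3 is close in spirit to the counting bound for approximate membership [12].

## 3 Problem Setup

Let $\mathcal I_T=\{(x_t,y_t)\}_{t\in[T]}$ with $x_t\in\mathcal X\subseteq\mathbb R^d$. We write $\mathcal H_i$ for the RKHS of $\kappa_i$ and $\|\cdot\|$ for its norm. The hinge loss is $\ell(u,y)=(1-yu)_+$ with $y\in\{\pm1\}$.

**Assumption 1** ([1]). There is $k_1>0$ such that $\kappa_i(x,x)\in[k_1,1]$ for all $i\in[K]$ and $x\in\mathcal X$.

A kernel is *normalized* if $\kappa(x,x)=1$ for all $x$. The two data complexities are $L^*=\min_{i\in[K]}\min_{f\in\mathbb H_i}L_T(f)$ and, for binary labels,
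$$\mathcal A_{T,\kappa}=\sum_{t}\kappa(x_t,x_t)-\frac1T\sum_{s,t}y_sy_t\kappa(x_s,x_t)=\min_{\mu}\sum_t\|y_t\kappa(x_t,\cdot)-\mu\|^2.\tag{4}$$

Upper bounds count stored examples and numbers, as in [1]. Lower bounds use the following model.

**Definition 1** ($S$-bit algorithm). The algorithm keeps a state in $\{0,1\}^S$ between rounds. Its prediction is an arbitrary function of the state, $x_t$, $t$, and a random seed independent of the data. Its next state is an arbitrary function of these and $y_t$. Both functions may depend on the kernels and on $T$. The seed and the computation within a round are free.

## 4 Algorithmic Framework

We first add the normalized kernels to the pool:
$$\kappa_{K+i}(x,x')=\frac{\kappa_i(x,x')}{\sqrt{\kappa_i(x,x)\kappa_i(x',x')}},\qquad i\in[K].$$
The framework is a *core learner* that receives only selected pairs $(v_1,z_1),(v_2,z_2),\ldots\in\mathcal X\times\{\pm1\}$. The index $j$ counts these updates. Section 5 gives the selection rule for each loss.

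The core learner has a *projected mode*, in which we put $R=U$, and a *clipped mode*, in which we put $R=1$. Its other parameters are a cap $\tau\in(0,\infty]$ and a period $B'\in\{B,\infty\}$. Define
$$V=\sqrt{2\ln(2K)},\qquad W=RV,\qquad \gamma=\frac U{\sqrt B}+\frac W{\sqrt{B'}},$$
$$\lambda_j=\min\left\{\tau,\frac{U}{\sqrt{\min\{j,B\}}}\right\},\qquad \nu_j=\min\left\{\tau,\frac{W}{\sqrt{\min\{j,B'\}}}\right\},\qquad \varepsilon_j=\frac32(\lambda_j+\nu_j).$$
In particular,
$$\varepsilon_j\le\frac32\gamma+\frac{3(U+W)}{2\sqrt j}.\tag{5}$$

### 4.1 A Shared Buffer

All kernels use one buffer, which is emptied after every $B$ updates. Before update $j$ it holds the pairs indexed by $I_j=\{s<j:\lceil s/B\rceil=\lceil j/B\rceil\}$. Each kernel $i\in[2K]$ supplies a predictor $h_{j,i}:\mathcal X\to[-R,R]$.

In the projected mode,
$$h_{j,i}=\mathrm{Proj}_{\mathbb H_i}\Big(\lambda_j\sum_{s\in I_j}z_s\kappa_i(v_s,\cdot)\Big).$$
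In the clipped mode, $h_{j,i}(x)$ is $f_{j,i}(x)$ truncated to $[-1,1]$, where
$$f_{j,i}=\lambda_j\sum_{s\in I_j}b_{s,i}z_s\kappa_i(v_s,\cdot),\qquad b_{s,i}=\mathbb I\{z_sf_{s,i}(v_s)<1\}.$$

### 4.2 Reduction to Expert Advice

Let $I'_j=I_j$ if $B'=B$, and $I'_j=[j-1]$ if $B'=\infty$. The core predictor is the exponentially weighted average
$$h_j=\sum_{i=1}^{2K}p_{j,i}h_{j,i},\qquad p_{j,i}\propto\exp\Big(\frac{\nu_j}{R^2}\sum_{s\in I'_j}z_sh_{s,i}(v_s)\Big).$$

**Lemma 1.** Suppose $U/\sqrt B\le\tau$ and $W/\sqrt{B'}\le\tau$. Let $J(f)=(\|f\|^2+W^2)/(2\tau)$. For every sequence of $N$ updates, every $i\in[2K]$ and every $f\in\mathbb H_i$,
$$\sum_{j=1}^N\big(1-z_jh_j(v_j)\big)\le\sum_{j=1}^N\big(1-z_jf(v_j)\big)_++J(f)+\sum_{j=1}^N\varepsilon_j.$$
In the projected mode this also holds without the positive part.

### 4.3 Memory Cost

In the projected mode, all kernels have the same coefficients up to scale. Besides the buffer and $j$, we keep two numbers per kernel: the squared norm of $\sum_{s\in I_j}z_s\kappa_i(v_s,\cdot)$ and the sum in $p_{j,i}$. The memory is $O(dB+K)$, which is $O(dB)$ under the condition $B>K$ of [1]. A round takes $O(KB)$ kernel evaluations.

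In the clipped mode, the bits $b_{s,i}$ are determined by the ordered buffer and $j$. They can be recomputed for one kernel at a time, as in sample compression from online learners [13]. The memory is again $O(dB+K)$, and a round takes $O(KB^2)$ kernel evaluations. Caching the $2KB$ bits reduces this to $O(KB)$.

If $B'=B$, the norms and weights can be recomputed in the same way. We then evaluate $h_j(x)$ with a running numerator and denominator, so the memory is $O(dB)$ for every $K$. Only the buffer and a flag for $j\le B$ persist between rounds. On $\mathcal X=\{0,1\}^d$ this state fits in $(d+1)B$ bits.

## 5 Applications

### 5.1 The Hinge Loss Function

We set $\tau=1/6$, so that $\varepsilon_j\le1/2$. The algorithm enlarges the core prediction slightly and updates only after a positive loss.

> **Algorithm 1.** Start with $j=1$ and an empty buffer. For $t=1,\dots,T$:
> 1. Receive $x_t$ and predict $u_t=h_j(x_t)/(1-\varepsilon_j)$.
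> 2. Receive $y_t$. If $y_tu_t<1$, give $(v_j,z_j)=(x_t,y_t)$ to the core learner and increase $j$ by one.

If the algorithm pays $\ell_j$ at update $j$, then the core learner pays $(1-\varepsilon_j)\ell_j+\varepsilon_j$. The extra $\varepsilon_j$ cancels the last sum in Lemma 1. The regret thus depends on the total loss, however many updates and restarts occur.

**Theorem 1** (Small-loss Bound). Let $U\ge1$, $B\ge36U^2$ and $B'\ge36W^2$. In either mode, for every $\mathcal I_T$, $i\in[2K]$ and $f\in\mathbb H_i$, Algorithm 1 satisfies
$$\mathrm{Reg}(f)\le3\gamma L_T(f)+11(U+W)\sqrt{R\,L_T(f)}+6\|f\|^2+6W^2.$$

Three settings are of interest.

- The clipped mode with $B'=\infty$ gives (2).
- The clipped mode with $B'=B$ has memory independent of $K$. Only the first term of (2) changes, to $L_T(f)\sqrt{(U^2+\ln K)/B}$.
- The projected mode with $B'=\infty$ keeps the leading term $3UL_T(f)/\sqrt B$. It predicts with a convex combination of RKHS functions of norm at most $2U$, as the algorithm of [1] does. So the improvement does not rely on truncation.

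We next relate the two data complexities. For normalized kernels, the following lemma appears in [4] without the factor $2$.

**Lemma 2.** For every $i\in[K]$ there is $g\in\mathcal H_{K+i}$ with $\|g\|\le1$ and $L_T(g)\le2\mathcal A_{T,\kappa_i}/k_1$.

**Theorem 2** (Kernel Alignment Bound). Let $U\ge1$, $B\ge36$ and $a=2\mathcal A_T/k_1$. Run Algorithm 1 in either mode with $B'=\infty$ and radius $\min\{U,\sqrt B/6\}$. For every $\mathcal I_T$, $i\in[K]$ and $f\in\mathcal H_i$ with $\|f\|\le U$,
$$\mathrm{Reg}(f)\le\frac{12Ua}{\sqrt B}+17(U+W)\sqrt{Ra}+6+6W^2.$$

The clipped mode gives (3), whose leading term is smaller than that of (1) by a factor of $\sqrt K\ln T$. The other terms are no worse. The last two terms of (1) sum to at least $2U\sqrt{\mathcal A_T\ln T/k_1}$, which dominates the second term of (3) for $K\le T$. An additive term $U\ln K$ is already present in the proof of (1).

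Theorems 1 and 2 answer **Q1**. For fixed $U$, $K$ and $k_1$, they also give sublinear regret with a *constant* buffer whenever $L^*=o(T)$ or $\mathcal A_T=o(T)$. The learnability result of [1] needs a buffer of size $\Theta(\ln T)$.

We turn to **Q2**. Uniformly sampled orthogonal instances, as used in [1], are not enough here. With $n$ such instances the competitor gains $U/\sqrt n$ per round over the zero predictor. A learner of unrestricted norm that memorizes $B$ labels gains $B/n$, and the difference is at most $U^2/(4B)$. We instead place the competitor near the kink of the hinge loss, where partial knowledge of it is useless.

Below, $c>0$ is a small absolute constant and $C$ is a large one. We assume
$$U\ge2,\qquad B\ge U^2,\qquad d\ge C\ln B,\qquad \mathcal X=\{0,1\}^d,\qquad S=(d+1)B.\tag{6}$$
Thus $S$ is the size in bits of $B$ labeled examples.

**Theorem 3** (Small-loss Lower Bound). Under (6) there is a normalized kernel with the following property. Let $L\ge2$ and $T\ge4^dL$. For every randomized $S$-bit algorithm there are a fixed sequence $\mathcal I_T$ and a hypothesis $f$ with $\|f\|\le U$ and $L_T(f)\le L$ such that
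$$\mathbb E[\mathrm{Reg}(f)]\ge\frac{cUL}{\sqrt B}.$$

**Theorem 4** (Kernel Alignment Lower Bound). Assume (6) and let $4\le A\le T$. For each case below there is a normalized kernel $\kappa$ such that every $S$-bit algorithm of the stated type has a fixed sequence $\mathcal I_T$ with $\mathcal A_{T,\kappa}\le A$, and a competitor $f$ with $\|f\|\le U$, satisfying the stated bound.

(a) For deterministic algorithms, $\mathrm{Reg}(f)\ge cUA/\sqrt B$. Here also $L_T(f)\le A$.

(b) For randomized algorithms, $\mathbb E[\mathrm{Reg}(f)]\ge cUA/\sqrt{S\ln S}$.

For $d=\Theta(\ln B)$, Theorem 3 needs only $T\ge L\cdot\mathrm{poly}(B)$, and Theorem 4(b) reads $\Omega(UA/(\sqrt B\ln B))$.

**Corollary 1** (Minimax Regret). Assume (6), $B\ge72U^2$, $L\ge2$, $T\ge4^dL$ and $CK\ln T\le S$. Then
$$\sup_{\kappa_1,\dots,\kappa_K}\ \inf_{S\text{-bit algorithms}}\ \sup_{\mathcal I_T:\,L^*\le L}\mathbb E[\hat L_T-L^*]=\Theta\left(\frac{UL}{\sqrt B}+\sqrt{(U^2+\ln K)L}+U^2+\ln K\right).$$

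### 5.2 Smooth Loss Functions

**Assumption 2** ([1, 5]). The loss is convex and differentiable in its first argument, with $|\ell'(u,y)|\le G_1$ and $|\ell'(u,y)|\le G_2\ell(u,y)$.

We use the projected mode with $\tau=\infty$. As in [1, 5], examples are sampled according to the size of the derivative.

> **Algorithm 2.** Start with $j=1$ and an empty buffer. For $t=1,\dots,T$:
> 1. Receive $x_t$, predict $u_t=h_j(x_t)$, and receive $y_t$.
> 2. With probability $|\ell'(u_t,y_t)|/G_1$, give $(x_t,-\mathrm{sign}\,\ell'(u_t,y_t))$ to the core learner and increase $j$ by one.

**Theorem 5.** Suppose Assumption 2 holds, $B'\ge V^2$ and $\gamma\le1/(8G_2)$. Fix $\mathcal I_T$ and $\delta\in(0,1)$, and let $\Gamma=6\ln(2/\delta)+\frac94(1+V)^2$. With probability at least $1-\delta$, Algorithm 2 satisfies
$$\hat L_T-L^*\le6\gamma G_2L^*+10U\sqrt{G_1G_2\Gamma L^*}+2G_1U(1+32UG_2)\Gamma.$$

For $B'=\infty$ we have $\gamma=U/\sqrt B$, so the leading term has the same order as in [1, Theorem 3]. The additive term $UG_1\sqrt B$ of that theorem is absent, and the failure probability does not grow with $T$. The memory is $O(dB)$ for all $K\le dB$, where [1] requires $K\le d$.

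## 6 Conclusion

For the hinge loss, the cost of storing only $B$ examples is of order $UL^*/\sqrt B$, with no dependence on $K$ once $O(K)$ further numbers can be kept. No other use of the same number of bits improves this order in general. This resolves the question in [1] about the factor $\sqrt K$.

Some gaps remain. For randomized algorithms, our alignment bounds differ by a factor of $\sqrt{d\ln(dB)}$. We have not shown that the dependence on $k_1$ is optimal, or that the term $L^*\sqrt{\ln K/B}$ is necessary when the memory is independent of $K$. The lower bounds use specially constructed kernels, so better trade-offs may hold for particular kernels. Finally, a shared buffer is evaluated under every kernel, so at equal memory our algorithms take more time per round than the hinge-loss algorithm of [1].

# Appendix

The standard tools used below are stated in Section A.9.

## A.1 Proof of Lemma 1

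We first bound the cost of restarts. For $0\le r\le U$ and $N\ge1$,
$$\left\lceil\frac NB\right\rceil\frac{r^2}{2\lambda_N}\le\frac{r^2}{2\tau}+N\lambda_N\le\frac{r^2}{2\tau}+\sum_{j=1}^N\lambda_j.\tag{A1}$$
If $N>B$, then $\lambda_N^2=U^2/B$ and $\lceil N/B\rceil\le2N/B$, so the left side is at most $N\lambda_N$. If $N\le B$, then either $\lambda_N=\tau$ and the left side equals $r^2/(2\tau)$, or $\lambda_N^2=U^2/N$ and it is at most $N\lambda_N/2$. The second inequality holds because $\lambda_j$ is nonincreasing.

**Projected mode.** Apply Lemma A.1 in each block of at most $B$ updates, on the set $\mathbb H_i$, with $\Psi=\frac12\|\cdot\|^2$ and $g_j=z_j\kappa_i(v_j,\cdot)$. We have $\|g_j\|\le1$, and the last step size of each block is at least $\lambda_N$. Summing over blocks and using (A1) gives
$$\sum_j\big(1-z_jh_{j,i}(v_j)\big)\le\sum_j\big(1-z_jf(v_j)\big)+\frac{\|f\|^2}{2\tau}+\frac32\sum_j\lambda_j.\tag{A2}$$

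**Clipped mode.** Apply the same argument on $\mathcal H_i$ with $g_j=b_{j,i}z_j\kappa_i(v_j,\cdot)$. The iterates are the $f_{j,i}$. Checking the two values of $b_{j,i}$ shows that
$$1-z_jh_{j,i}(v_j)\le b_{j,i}\big(1-z_jf_{j,i}(v_j)\big)\le\big(1-z_jf(v_j)\big)_++\langle g_j,f-f_{j,i}\rangle.$$
Hence (A2) holds with $(1-z_jf(v_j))_+$ on the right.

**Aggregation.** Let $\Psi$ be the relative entropy to the uniform distribution on $[2K]$. It is 1-strongly convex for the $\ell_1$ norm and is at most $V^2/2$. Apply Lemma A.1 on the simplex, with step sizes $\nu_j/R^2$ and gain vectors $(z_jh_{j,i}(v_j))_i\in[-R,R]^{2K}$. Each block of at most $B'$ updates contributes at most $W^2/(2\nu_N)$ plus half the sum of its $\nu_j$.

Inequality (A1) holds with $(W,B',\nu_j)$ in place of $(U,B,\lambda_j)$, with a single block when $B'=\infty$. Therefore
$$\sum_jz_j\big(h_{j,i}(v_j)-h_j(v_j)\big)\le\frac{W^2}{2\tau}+\frac32\sum_j\nu_j.$$
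Adding this to (A2) proves the lemma. ∎

## A.2 Proof of Theorem 1

Let $\ell_j$ be the loss of the algorithm at update $j$. All other rounds have zero loss, so $\hat L_T=\sum_j\ell_j$. Also,
$$0<\ell_j\le1+2R\le3R,\qquad 1-z_jh_j(v_j)=(1-\varepsilon_j)\ell_j+\varepsilon_j.$$
Write $L=L_T(f)$. The loss of $f$ on the update rounds is at most $L$, so Lemma 1 gives
$$\hat L_T-L\le J(f)+\sum_j\varepsilon_j\ell_j,\qquad J(f)=3\|f\|^2+3W^2.\tag{A3}$$
Since $\varepsilon_j\le1/2$, a first consequence is
$$\hat L_T\le2L_T(f)+6\|f\|^2+6W^2.\tag{A4}$$

We may assume $\hat L_T>L$. Put $m_j=\ell_jL/\hat L_T\le\ell_j$. Then $\sum_jm_j=L$ and
$$\sum_j\varepsilon_j(\ell_j-m_j)\le\tfrac12\mathrm{Reg}(f).$$
The partial sums $s_j=m_1+\dots+m_j$ satisfy $s_j\le3Rj$. Hence
$$\frac{m_j}{\sqrt j}=\frac{\sqrt{s_j}+\sqrt{s_{j-1}}}{\sqrt j}\big(\sqrt{s_j}-\sqrt{s_{j-1}}\big)\le2\sqrt{3R}\big(\sqrt{s_j}-\sqrt{s_{j-1}}\big).$$
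By (5), it follows that $\sum_j\varepsilon_jm_j\le\frac32\gamma L+3(U+W)\sqrt{3RL}$. Substituting into (A3),
$$\tfrac12\mathrm{Reg}(f)\le J(f)+\tfrac32\gamma L+3(U+W)\sqrt{3RL}.$$
The theorem follows because $6\sqrt3<11$. ∎

## A.3 Proof of Lemma 2

Let $\phi_t=y_t\kappa_i(x_t,\cdot)$, and let $\mu$ attain the minimum in (4). Choose a unit vector $e\in\mathcal H_i$ with $\mu=\|\mu\|e$, and set $g(x)=e(x)/\sqrt{\kappa_i(x,x)}$. The map $x\mapsto\kappa_i(x,\cdot)/\sqrt{\kappa_i(x,x)}$ is a feature map for $\kappa_{K+i}$. Hence $g\in\mathcal H_{K+i}$ and $\|g\|\le1$.

The number $c_t=y_tg(x_t)$ is the cosine of the angle between $\phi_t$ and $e$. The hinge loss of $g$ in round $t$ is therefore $1-c_t$. Since $\mu$ lies on the ray through $e$,
$$\|\phi_t-\mu\|^2\ge\|\phi_t\|^2\big(1-(c_t)_+^2\big)\ge\frac{k_1}2(1-c_t).$$
Summing over $t$ proves the lemma. ∎

## A.4 Proof of Theorem 2

Lemma 2 gives $g$ with $\|g\|\le1$ and $L_T(g)\le a$. The radius used by the algorithm is at least $1$, so (A4) applies to $g$ and yields
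$$\mathrm{Reg}(f)\le\hat L_T\le2a+6+6W^2.$$
If $U>\sqrt B/6$, then $2a\le12Ua/\sqrt B$. If $a\le U^2$, then $2a\le2U\sqrt a$. The theorem holds in both cases.

Otherwise the algorithm uses radius $U$, and $U^2\le U\sqrt a$. Let $f'$ be whichever of $f$ and $g$ has the smaller cumulative loss. Then $\mathrm{Reg}(f)\le\mathrm{Reg}(f')$ and $L_T(f')\le a$. Apply Theorem 1 to $f'$ and use $6\|f'\|^2\le6U\sqrt a$. ∎

## A.5 Proof of Theorem 3

The kernels in this section and the next have the form
$$\kappa(x,x')=\tfrac12\big(1+\langle\psi(x),\psi(x')\rangle\big),\qquad\|\psi(x)\|_2=1.$$
They are normalized. The feature map $(1,\psi)/\sqrt2$ shows that
$$\|\alpha+\langle v,\psi(\cdot)\rangle\|^2\le2\alpha^2+2\|v\|_2^2.\tag{A5}$$

Set
$$k=\lfloor d/2\rfloor,\qquad n=36B,\qquad m=2^{d-k},\qquad\rho=e^{-k/32},\qquad\epsilon=\frac U{72\sqrt B}.$$
By (6), $1/(36\sqrt B)\le\epsilon\le1/72$. For large enough $C$,
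$$2\rho\le\epsilon/8,\qquad2m\rho^2>kn,\qquad e^{-kB}\le\epsilon/100,\qquad2^{-d}\le\epsilon/3.\tag{A6}$$

**Step 1: the kernel.** By Hoeffding's inequality, a Hamming ball of radius $kn/4$ contains at most an $e^{-kn/8}$ fraction of $\{\pm1\}^{k\times n}$. Greedy selection gives a code $\mathcal C\subseteq\{\pm1\}^{k\times n}$ with $|\mathcal C|\ge e^{kn/8}$ and pairwise distances at least $kn/4$.

Call $\sigma\in\{\pm1\}^{k\times n}$ *light* if its entries have mean at most $1/2$. The entrywise product of two distinct codewords is light. For light $\sigma$ and uniform $a\in[n]^k$, Hoeffding's inequality gives
$$\mathbb P\Big[\frac1k\sum_{r=1}^k\sigma(r,a_r)>\frac34\Big]\le\rho.$$
Draw $a^1,\dots,a^m\in[n]^k$ independently and uniformly. The probability that this event occurs for more than $2\rho m$ of them is at most $e^{-2m\rho^2}<2^{-kn}$. By a union bound, we can fix $a^1,\dots,a^m$ so that, for every light $\sigma$, it occurs for at most $2\rho m$ of them.

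Identify $\mathcal X$ with $[m]\times\{\pm1\}^k$. Using the standard basis of $\mathbb R^{k\times n}$, define
$$\psi(q,b)=\frac1{\sqrt k}\sum_{r=1}^kb_re_{r,a^q_r}.$$

**Step 2: the competitors.** For $w\in\mathcal C$, let
$$g_w(q,b)=\frac1k\sum_{r=1}^kb_rw(r,a_r^q),\qquad f_w=1+3\epsilon-4\epsilon g_w.$$
We have $g_w=\langle w/\sqrt k,\psi\rangle$ and $\|w/\sqrt k\|_2^2=n$. By (A5) and $U\ge2$,
$$\|f_w\|^2\le2(1+3\epsilon)^2+32\epsilon^2n\le2.2+\tfrac29U^2\le U^2.$$

Define the nonempty sets
$$P_w=\{x:g_w(x)\le3/4\},\qquad Q_w=\{x:g_w(x)=1\}.$$
Points of $P_w$ will be labeled $+1$, and $f_w$ has loss $0$ on them. Points of $Q_w$ will be labeled $-1$, and $f_w$ has loss $2-\epsilon$ on them.

The set $Q_w$ has exactly one point for each $q\in[m]$, given by $b_r=w(r,a^q_r)$. At that point, $g_{w'}=\frac1k\sum_rw(r,a_r^q)w'(r,a_r^q)$. Step 1 and (A6) therefore imply
$$|Q_w\setminus P_{w'}|\le\frac\epsilon8|Q_w|\qquad\text{for all distinct }w,w'\in\mathcal C.\tag{A7}$$

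**Step 3: a predictor captures at most one codeword.** For any $h:\mathcal X\to\mathbb R$, let $H=\{x:h(x)<1-\epsilon/2\}$. The loss of $h$ minus the loss of $f_w$ is at least
$$\frac\epsilon2\,\mathbb I\{x\in H\}\ \text{ on }P_w,\qquad\qquad\frac\epsilon2-2\,\mathbb I\{x\in H\}\ \text{ on }Q_w.\tag{A8}$$
Say that $h$ *captures* $w$ if $H\cap P_w=\emptyset$ and $|H\cap Q_w|>\frac\epsilon8|Q_w|$. If $h$ captured two distinct codewords $w$ and $w'$, then $H\cap Q_w\subseteq Q_w\setminus P_{w'}$, contradicting (A7).

Fix the seed of the algorithm. In round $t$, its predictor belongs to a list of at most $2^S$ functions, and this list does not depend on the data. Let $w$ be uniform on $\mathcal C$. Since $S\le4kB$, however the data are generated from $w$,
$$\mathbb P[\text{the predictor of round }t\text{ captures }w]\le\frac{2^S}{|\mathcal C|}\le e^{-kB}\le\frac\epsilon{100}.\tag{A9}$$

**Step 4: the sequence.** Let $M=\lfloor L/2\rfloor\ge L/4$ and $p=M/(2T)$. By (A6) and $T\ge4^dL$, we have $p\le2^{-d}\epsilon/12$.

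Call a round *active* if fewer than $M$ negative labels have appeared before it. In an active round, with probability $p$, present a uniform point of $Q_w$ with label $-1$. In all other cases, present a uniform point of $P_w$ with label $+1$. This sequence does not depend on the algorithm, and it always satisfies $L_T(f_w)\le2M\le L$. By Markov's inequality, each round is active with probability at least $1-pT/M=1/2$.

Condition on $w$ and the past. By (A8), the expected regret of a round is always at least $-2p$, and it is nonnegative if the round is inactive. Suppose the round is active and its predictor does not capture $w$. There are two cases.

- If $H\cap P_w\ne\emptyset$, the expected regret is at least $(1-p)2^{-d}\epsilon/2-2p\ge p$.
- If $|H\cap Q_w|\le\frac\epsilon8|Q_w|$, it is at least $p(\epsilon/2-\epsilon/4)$.

In both cases it is at least $p\epsilon/4$. Using (A9),
$$\mathbb E[\mathrm{Reg}(f_w)]\ge T\left[\Big(\frac12-\frac\epsilon{100}\Big)\frac{p\epsilon}4-\frac{2p\epsilon}{100}\right]\ge\frac{Tp\epsilon}{10}\ge\frac{L\epsilon}{80}.$$
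This holds for every seed. Averaging over the seed, and then fixing $w$ and the sequence, proves the theorem. ∎

## A.6 Proof of Theorem 4

Let $T_0=\lfloor A/4\rfloor\ge A/8$. In both parts, every round after $T_0$ presents the same example $(x_0,+1)$, on which the competitor has zero loss. These rounds contribute nonnegative regret. Taking $\mu=\kappa(x_0,\cdot)$ in (4) gives $\mathcal A_{T,\kappa}\le4T_0\le A$.

### Part (a)

Use the kernel and notation of Section A.5. For each $w\in\mathcal C$, fix $x_0\in P_w$ and build a sequence by simulating the algorithm.

Suppose the predictor of a round $t\le T_0$ does not capture $w$. Then $H\cap P_w$ or $Q_w\setminus H$ is nonempty. Present a point of such a set with its label. By (A8), the regret of the round is at least $\epsilon/2$. If the predictor captures $w$, present $(x_0,+1)$.

By (A9), the average of $\mathrm{Reg}(f_w)$ over $w$ is at least $T_0(1-\epsilon/100)\epsilon/2$. Some $w$ attains this value, and $L_T(f_w)\le2T_0\le A$. ∎

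### Part (b)

Let $D=\lceil C_1S\ln S\rceil$, where the absolute constant $C_1$ is large enough that
$$D\ge160^2,\qquad2^S\exp\Big(-\frac D{800\ln D}\Big)\le\frac1D.$$
For large enough $C$, (6) also gives $2^{d-1}\ge D^4$. In this part, put $\theta=2\sqrt{(\ln D)/D}$ and $\epsilon=U/(4\sqrt D)$. Then $80/D\le\epsilon\le1$.

**Step 1: the kernel.** Draw $2^{d-1}$ independent uniform vectors from $\{\pm D^{-1/2}\}^D$. Let $\psi(x)$, $x\in\mathcal X$, enumerate these vectors and their negatives. Write $\mathbb E_x$ for the average over $\mathcal X$.

Let $\varphi(u)=(|u|-\theta)_+$. For one random vector $\xi$ and any $\|v\|_2\le1$, Hoeffding's inequality gives
$$\mathbb E\varphi(\langle v,\xi\rangle)\le\mathbb P[|\langle v,\xi\rangle|>\theta]\le2D^{-2}.$$
The function $\varphi$ is even and 1-Lipschitz. By Lemma A.2(ii), we can fix $\psi$ so that $\mathbb E_x\varphi(\langle v,\psi(x)\rangle)\le4D^{-2}$ for all $\|v\|_2\le1$. For every such $v$ and every $\Delta:\mathcal X\to[0,2]$ with mean $\bar\Delta$, we then have
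$$\mathbb E_x\big[\Delta(x)|\langle v,\psi(x)\rangle|\big]\le\theta\bar\Delta+8D^{-2}\le\theta(\bar\Delta+1/D).\tag{A10}$$

**Step 2: the sequence.** Draw $w\sim N(0,I_D)$, and let $\pi(u)=\min\{1,u_+\}$. Given $w$, the first $T_0$ examples are independent, with $x$ uniform and
$$\mathbb P[y=-1\mid x,w]=\pi(\langle w,\psi(x)\rangle).$$
Choose $x_0$ with $\langle w,\psi(x_0)\rangle\le0$, which is possible by symmetry. We compare both the learner and the competitor with the constant predictor $1$.

**Step 3: the learner gains at most $3/D$ per round.** Truncating predictions to $[-1,1]$ does not increase the hinge loss. So we may write each predictor as $1-\Delta$ with $\Delta:\mathcal X\to[0,2]$. Given $w$, its expected loss minus that of the constant predictor is
$$F_\Delta(w)=\mathbb E_x\big[\Delta(x)\big(1-2\pi(\langle w,\psi(x)\rangle)\big)\big].$$
For each $x$, the variable $G=\langle w,\psi(x)\rangle$ is standard normal, and $\mathbb E\pi(G)\le\mathbb EG_+<2/5$. Hence $\mathbb E_wF_\Delta\ge\bar\Delta/5$. By (A10), $F_\Delta$ is Lipschitz with constant $2\theta(\bar\Delta+1/D)$. Lemma A.2(i), with deviation $(\bar\Delta+1/D)/5$, gives
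$$\mathbb P\Big[F_\Delta(w)<-\frac1{5D}\Big]\le\exp\Big(-\frac1{200\theta^2}\Big)=\exp\Big(-\frac D{800\ln D}\Big).$$
Fix the seed and the round, and take a union bound over the at most $2^S$ available predictors. Since $F_\Delta\ge-2$,
$$\mathbb E_w\min_\Delta F_\Delta(w)\ge-\frac1{5D}-\frac2D\ge-\frac3D.$$
Given $w$, the current example is independent of the state. So the learner's expected gain over the constant predictor is at most $3/D$.

**Step 4: the competitor gains at least $\epsilon/8-2/D$ per round.** Consider $f_w=1-\epsilon\langle w,\psi\rangle$. Given $G$, its expected gain over the constant predictor is
$$0\ \text{ if }G\le0,\qquad\epsilon G(2G-1)\ \text{ if }0<G<1,\qquad\min\{2,\epsilon G\}\ \text{ if }G\ge1.$$
The middle expression is at least $-\epsilon/8$, and it is negative only on $\{0<G<1/2\}$, which has probability below $0.2$. The last expression is at least $\epsilon$, and $\mathbb P[G\ge1]>0.15$. The mean gain is therefore at least $\epsilon/8$.

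If $\|w\|_2^2\le4D$, then (A5) gives $\|f_w\|^2\le2+U^2/2\le U^2$. Otherwise we use the constant function $1$ as the competitor; its norm is at most $\sqrt2$. By Chebyshev's inequality this happens with probability at most $1/D$. The gain never exceeds $2$, so the replacement costs at most $2/D$. Either competitor has zero loss on $(x_0,+1)$.

The expected regret is thus at least $T_0(\epsilon/8-5/D)\ge T_0\epsilon/16$. Averaging over the seed, and then fixing $w$ and the sequence, proves part (b). ∎

## A.7 Proof of Corollary 1

**Upper bound.** Run Algorithm 1 in the clipped mode with buffer size $\lceil B/2\rceil$ and $B'=\infty$. In the weights $p_{j,i}$, round each gain $z_sh_{s,i}(v_s)$ toward zero to a multiple of $1/T$. This adds at most $2$ to the aggregation bound in Section A.1, and hence at most $4$ to the bound of Theorem 1.

The bits $b_{s,i}$ are recomputed in each round. The state consists of the buffer, the counter $j$ and $2K$ rounded sums. It takes $(d+1)\lceil B/2\rceil+O(K\ln T)\le S$ bits.

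**Lower bound.** Theorem 3, with $K$ copies of its kernel, gives the first term. The other terms follow from the standard random-label argument.

Let $m=\max\{\lfloor U^2\rfloor,\lfloor\log_2K\rfloor\}$. The assumptions imply $m\le B\le2^d$. We can choose kernels so that $\bigcup_i\mathbb H_i$ realizes every $\pm1$ pattern on $m$ points. If $m=\lfloor U^2\rfloor$, use the kernel $\mathbb I\{x=x'\}$. Otherwise use one kernel $\sigma(x)\sigma(x')$ for each pattern $\sigma$, extended by $1$ to the rest of $\mathcal X$.

Present each of the $m$ points $r=\max\{1,\lfloor L/m\rfloor\}$ times with independent uniform labels. The learner's expected loss is at least $mr$. If $Z_q$ is the sum of the labels of point $q$, the best pattern has loss $\sum_q(r-|Z_q|)$. This loss is $0$ when $r=1$ and at most $mr\le L$ otherwise. Fill the remaining rounds with an example on which the best pattern has zero loss. By Khintchine's inequality, the expected regret is at least
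$$\sum_q\mathbb E|Z_q|\ge m\sqrt{r/2}=\Omega(\sqrt{mL}+m).$$
The larger of the two lower bounds is at least half their sum. ∎

## A.8 Proof of Theorem 5

Let $f$ attain $L^*$. Put $\ell'_t=\ell'(u_t,y_t)$ and $q_t=|\ell'_t|/G_1$, and let $\xi_t$ indicate an update in round $t$. Define
$$r_t=\mathrm{sign}(\ell'_t)(u_t-f(x_t))\in[-2U,2U],\qquad Q=\sum_tq_t,\qquad N=\sum_t\xi_t,\qquad\iota=\ln\frac2\delta.$$
Convexity gives $\mathrm{Reg}(f)\le G_1\sum_tq_tr_t$, and Assumption 2 gives $G_1Q\le G_2\hat L_T$. Fix the deterministic number
$$\alpha=\min\left\{1,\ \frac1{32UG_2},\ \sqrt{\frac{G_1\Gamma}{G_2L^*}}\right\}.$$

Since $\tau=\infty$, we have $J(f)=0$. Lemma 1 in the projected mode, together with (5), gives
$$\sum_t\xi_tr_t\le\frac32\gamma N+3U(1+V)\sqrt N\le\Big(\frac32\gamma+U\alpha\Big)N+\frac{9U(1+V)^2}{4\alpha}.$$
Apply Lemma A.2(iii) to $\xi_t-q_t$ with $\beta=1$, and to $(q_t-\xi_t)r_t$ with $\beta=\alpha/(2U)$. With probability at least $1-\delta$,
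$$N\le2Q+\iota,\qquad\sum_t(q_t-\xi_t)r_t\le2U\alpha Q+\frac{2U\iota}\alpha.$$

The condition $B'\ge V^2$ implies $\gamma\le2U$, so $\frac32\gamma+U\alpha\le4U/\alpha$. Combining the displays,
$$\mathrm{Reg}(f)\le(3\gamma+4U\alpha)G_2\hat L_T+\frac{G_1U\Gamma}\alpha.$$
The coefficient of $\hat L_T=L^*+\mathrm{Reg}(f)$ is at most $\frac38+\frac18=\frac12$. Hence
$$\mathrm{Reg}(f)\le6\gamma G_2L^*+8U\alpha G_2L^*+\frac{2G_1U\Gamma}\alpha.$$
Substituting the value of $\alpha$ proves the theorem. ∎

## A.9 Auxiliary Lemmas

**Lemma A.1** (Dual averaging [14]). Let $\Psi$ be 1-strongly convex with respect to a norm on a closed convex set, with minimum value $0$. Let $\eta_1\ge\dots\ge\eta_n>0$ and $\theta_j=g_1+\dots+g_j$. Let $w_j$ maximize $\langle\theta_{j-1},w\rangle-\Psi(w)/\eta_j$ over the set. Then every $w$ in the set satisfies
$$\sum_{j=1}^n\langle g_j,w-w_j\rangle\le\frac{\Psi(w)}{\eta_n}+\frac12\sum_{j=1}^n\eta_j\|g_j\|_*^2.$$

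*Proof.* Let $\Phi_j(\theta)=\max_w\{\langle\theta,w\rangle-\Psi(w)/\eta_j\}$. Strong convexity gives
$$\Phi_j(\theta_j)\le\Phi_j(\theta_{j-1})+\langle g_j,w_j\rangle+\frac{\eta_j}2\|g_j\|_*^2.$$
Sum over $j$, using $\Phi_1(0)=0$ and $\Phi_j\le\Phi_{j-1}$ for $j\ge2$. Conclude with $\Phi_n(\theta_n)\ge\langle\theta_n,w\rangle-\Psi(w)/\eta_n$. ∎

**Lemma A.2.**

(i) If $F:\mathbb R^D\to\mathbb R$ is $\Lambda$-Lipschitz and $w\sim N(0,I_D)$, then $\mathbb P[F(w)<\mathbb EF-s]\le e^{-s^2/(2\Lambda^2)}$ for all $s>0$.

(ii) If $\xi_1,\dots,\xi_m$ are i.i.d. unit vectors and $\varphi$ is 1-Lipschitz with $\varphi(0)=0$, then
$$\mathbb E\sup_{\|v\|_2\le1}\Big[\frac1m\sum_{q=1}^m\varphi(\langle v,\xi_q\rangle)-\mathbb E\varphi(\langle v,\xi_1\rangle)\Big]\le\frac2{\sqrt m}.$$

(iii) Let $X_1,\dots,X_T$ be martingale differences with $|X_t|\le b$, and fix $\beta\in(0,1/b]$ and $\iota>0$. With probability at least $1-e^{-\iota}$,
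$$\sum_tX_t\le\beta\sum_t\mathbb E[X_t^2\mid\mathcal F_{t-1}]+\frac\iota\beta.$$

*Proof.* Part (i) is the Gaussian concentration inequality [15]. For part (ii), symmetrization and contraction [15] bound the left side by $\frac2m\mathbb E\|\sum_q\sigma_q\xi_q\|_2\le2/\sqrt m$, where the $\sigma_q$ are independent random signs. For part (iii), the inequality $e^x\le1+x+x^2$ for $|x|\le1$ shows that
$$\exp\Big(\beta\sum_{s\le t}X_s-\beta^2\sum_{s\le t}\mathbb E[X_s^2\mid\mathcal F_{s-1}]\Big)$$
is a supermartingale. Markov's inequality completes the proof. ∎
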